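# Minimax rates for smooth functionals in Poincaré random shift models with finitely many known moments

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X_l=\theta+\xi_l$, $l=1,\dots,n$, be i.i.d. observations in a separable Banach space, with noise satisfying a Poincaré inequality. Koltchinskii and Zhilova bounded the error of estimation of $f(\theta)$, for a functional $f$ of Hölder smoothness $s$, when the noise distribution is known. We prove a sharper bound for an estimator that needs only $m$ moments of the noise. For one observation, we determine the minimax rate in Hilbert space for all $s>1$ and all $m$, jointly in the weak variance, the strong variance and the Poincaré constant. The earlier bound turns out to be optimal only for integer $s$. For $n$ observations, we show that the usable smoothness is exactly $s\wedge(mn+1)$. Thus, when the Poincaré constant is comparable to the weak variance, the Gaussian rate is attainable in every separable Banach space if and only if $mn\ge s-1$.

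**Keywords** Smooth functionals · Minimax rates · Random shift model · Poincaré inequality · Appell polynomials

## 1 Introduction

Unbiased estimation of a function of a mean draws on two resources: repeated observations and information about the noise. If the noise distribution is known, one observation yields an unbiased estimator of any polynomial of the mean. If it is unknown, a classical result of Halmos [4] says that $n$ observations reach only polynomials of degree at most $n$. In fixed dimension and for small noise, this distinction has no effect on error rates, since the bias of a plug-in estimator is already negligible.

In high dimension the bias can be the leading term. Optimal bias reduction for general smooth functionals was first studied in the Gaussian white noise model [5, 12], and later in Gaussian shift models in Banach spaces [8]. Koltchinskii and Zhilova [9] extended the theory to known noise satisfying a Poincaré inequality, with an additional error term involving the Poincaré constant. Subsequent work treated log-concave location families [7] and unknown noise under moment assumptions [3, 6, 15]. The methods for unknown noise require at least $s-1$ observations to exploit smoothness $s$, so they do not replace the result of [9], which needs only one.

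This paper strengthens the main theorem of [9]. We reduce the Poincaré term and prove that, for one observation, its new form is optimal. We show that, for known noise, each further observation makes this term smaller. We also replace knowledge of the distribution by knowledge of $m$ moments, and find the exact tradeoff between $m$ and the number of observations. In particular, the result of [9] that two observations suffice for unknown Gaussian noise does not extend to unknown Poincaré noise, even in Hilbert space.

## 2 Random shift models

Let $E$ be a separable Banach space and let
$$X_l=\theta+\xi_l,\qquad l=1,\dots,n,$$
where $\theta\in E$ is unknown and the $\xi_l$ are independent copies of a centered random variable $\xi$. The sample size $n$ is fixed, and $\bar X,\bar\xi$ denote sample means. Subscripts of the signs $\lesssim,\gtrsim,\asymp$ list the parameters on which the constants may depend. Constants never depend on a dimension.

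The weak variance of the noise is $\|\Sigma_\xi\|=\sup_{u\in E^*,\|u\|\le1}\mathbb E\langle\xi,u\rangle^2$. Its Poincaré constant $C_P(\xi)$ is the least $C$ such that $\operatorname{Var}g(\xi)\le C\,\mathbb E\|g'(\xi)\|^2$ for all continuously Fréchet differentiable $g:E\to\mathbb R$. Let $\mathcal P=\mathcal P(\sigma,\kappa,r)$ be the class of centered distributions with
$$\|\Sigma_\xi\|\le\sigma^2,\qquad C_P(\xi)\le\kappa^2,\qquad \mathbb E\|\xi\|^2\le r^2 .$$
The first of these quantities never exceeds the other two. We therefore assume that
$$0<\sigma\le\kappa\wedge r,\qquad b:=\kappa\vee r\le1 .$$

Fix $s>1$ and put $\rho:=s-\lceil s\rceil+1\in(0,1]$. The condition $\|f\|_{C^s}\le1$ means that $f$ and its Fréchet derivatives up to order $\lceil s\rceil-1$ are bounded by $1$, and that the last derivative is $\rho$-Hölder with constant $1$. Derivatives are measured in the operator norm.

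Let $S_j$ be the space of symmetric tensors in the completed $j$-fold projective tensor power of $E$, with $S_0=\mathbb R$. We write symmetrized tensor products as ordinary products. This multiplication is commutative and satisfies $\|vw\|\le\|v\|\|w\|$. A bounded symmetric $j$-linear form $M$ acts on $S_j$ by $M[x_1\cdots x_j]=M[x_1,\dots,x_j]$, and $|M[v]|\le\|M\|\|v\|$. The moments of the noise are $\mu_j:=\mathbb E\xi^j\in S_j$. They exist by Lemma 1 below.

Suppose that $\mu_1,\dots,\mu_m$ are known. Since $\mu_1=0$, the case $m=1$ is that of unknown noise, and $m=2$ is that of known covariance. We write $m=\infty$ when the distribution itself is known. The minimax risk is
$$R_{m,n}:=\sup_{\|f\|_{C^s}\le1}\ \sup_{\mathcal Q}\ \inf_T\ \sup_{\theta\in E,\ Q\in\mathcal Q}\ \|T(X_1,\dots,X_n)-f(\theta)\|_{L_2(\mathbb P_{\theta,Q})}.$$
Here $\mathcal Q$ ranges over subsets of $\mathcal P$ whose members share their first $m$ moments, or over singletons if $m=\infty$. Clearly, $R_{m,n}\ge R_{\infty,n}$.

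To construct an estimator, set
$$t:=s\wedge(mn+1),\qquad k:=\lceil t\rceil-1,\qquad 
\nu:=\begin{cases}n,& m=1\ \text{ or }\ m\ge s-1,\\ 1,&\text{otherwise.}\end{cases}$$
Define the Appell polynomials $A_j:E\to S_j$ of the noise by equating terms of equal degree in the formal identity
$$\Big(\sum_{j\ge0}A_j(x)\Big)\Big(\sum_{j\ge0}\frac{\mu_j}{j!}\Big)=\sum_{j\ge0}\frac{x^j}{j!}.\tag{1}$$
Thus $A_0=1$, $A_1(x)=x$, $A_2(x)=(x^2-\mu_2)/2$, and $A_j$ involves only $\mu_1,\dots,\mu_j$. These polynomials are a classical tool of unbiased estimation; see [1] for a recent use of the tensor version. For Gaussian noise they are Hermite polynomials, which were combined with Taylor expansions in [5].

Next, define weights $c_\alpha$ for $\alpha\in\mathbb Z_+^n$ with $|\alpha|=\alpha_1+\dots+\alpha_n\le k$. Write $(a)_j=a(a-1)\cdots(a-j+1)$, and let $e_1,\dots,e_n$ be the coordinate vectors. If $m<s-1$, put
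$$c_\alpha:=\frac{(m)_{\alpha_1}\cdots(m)_{\alpha_n}}{(mn)_{|\alpha|}}.\tag{2}$$
If $m\ge s-1$, use (2) with $1$ in place of $m$ for $|\alpha|\le n$. For $n<|\alpha|\le k$, continue by induction on $|\alpha|$ and then on $\alpha_1$:
$$c_\alpha:=0\ \text{ if }\alpha_1=0,\qquad c_\alpha:=c_{\alpha-e_1}-\sum_{l=2}^nc_{\alpha-e_1+e_l}\ \text{ if }\alpha_1\ge1.\tag{3}$$
The estimator is
$$\hat f:=\sum_{j=0}^kf^{(j)}(\bar X)\big[U_j(X_1-\bar X,\dots,X_n-\bar X)\big],\qquad U_j(x_1,\dots,x_n):=\sum_{|\alpha|=j}c_\alpha\prod_{l=1}^nA_{\alpha_l}(x_l).\tag{4}$$
The weights are designed so that, for polynomial $f$ of degree at most $k$, the result does not depend on the point of expansion. For this reason no observation has to be spent on a pilot estimator.

**Example 1** If $n=1$, all weights equal $1$. For $k=4$,
$$\hat f=f(X)-\tfrac12f''(X)[\mu_2]-\tfrac16f'''(X)[\mu_3]+f^{(4)}(X)\big[\tfrac14\mu_2^2-\tfrac1{24}\mu_4\big].$$

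**Example 2** If $m=1$, then $j!\,U_j$ is the usual $U$-statistic of order $j$, and (4) is the estimator of Zhou, Li and Zhang [15]. If $m=n=2$ and $s=5$, the highest term is $U_4(x_1,x_2)=(x_1^2-\mu_2)(x_2^2-\mu_2)/24$. Two observations and the covariance thus give a correction of order four.

### 2.1 Models with known or unknown noise

We first recall the earlier results. For one observation $X\sim N(\theta,\tau^2I_d)$ in Euclidean space $\mathbb R^d$, Theorem 2.2 of [8] states that
$$\sup_{\|f\|_{C^s}\le1}\inf_T\sup_{\|\theta\|\le1}\|T(X)-f(\theta)\|_{L_2}\gtrsim_s\big(\tau\vee(\tau\sqrt d)^s\big)\wedge1.\tag{5}$$
The same paper proves the upper bound $\sigma+r^s$ for known Gaussian noise in any separable Banach space. By Proposition 1 of [9], two observations achieve this rate when the Gaussian covariance is unknown.

For known noise in $\mathcal P$, the main result of [9] (Theorem 2) gives
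$$R_{\infty,1}\lesssim_s\sigma+\kappa r^\rho+r^s.\tag{6}$$
Its estimator is an iterated bias correction that uses the whole distribution of $\xi$. Applying it to $\bar X$ gives the same order of error for every fixed $n$.

For unknown noise, the error $\sigma+(\mathbb E\|\xi\|^{2s})^{1/2}$ is achieved in Hilbert spaces with $n\ge\lceil s\rceil-1$ observations [15]. Versions for Banach spaces, based on sample splitting, are given in [3, 6]. With fewer observations, these methods can use smoothness at most $n+1$.

### 2.2 Poincaré models with $m$ known moments

**Theorem 1** *Let $E$ be a separable Banach space, $s>1$, $n\ge1$ and $1\le m\le\infty$. The estimator $\hat f$ depends on the noise distribution only through its first $m\wedge k$ moments. For every noise distribution in $\mathcal P$,*
$$\sup_{\|f\|_{C^s}\le1}\sup_{\theta\in E}\big\|\hat f-f(\theta)-\langle\bar\xi,f'(\theta)\rangle\big\|_{L_2}\lesssim_{s,n}r\big(\sigma+\kappa b^{\nu-1}+b^{t-1}\big).\tag{7}$$
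*In particular, if $\kappa\le r$, then*
$$R_{m,n}\lesssim_{s,n}\sigma+\kappa r^{\nu}+r^{s\wedge(mn+1)}.\tag{8}$$

For one observation, Theorem 1 is optimal throughout the range of the parameters.

**Theorem 2** *For every separable Banach space, all $s>1$ and all $1\le m\le\infty$,*
$$R_{m,1}\lesssim_s\sigma+r\kappa^{(s-1)\wedge1}+r^{s\wedge(m+1)}.\tag{9}$$
*If $E$ is an infinite-dimensional Hilbert space, the reverse inequality also holds.*

**Remark 1** For $m\ge s-1$, bound (9) is never of larger order than (6). The two agree for integer $s$, and their ratio is unbounded for every other $s$. For instance, if $s=5/2$, $\sigma=r^{5/2}$ and $\kappa=r^{3/2}$, then (6) gives $r^2$, while the minimax rate is $r^{5/2}$.

Further observations give an improvement for integer $s$ as well, since for $m\ge s-1$ the middle term in (8) is $\kappa r^n$. If $s=4$, $n=2$, $\sigma=r^4$ and $\kappa=r^2$, the bounds of Section 2.1 give at best $r^3$, whereas (8) gives $r^4$.

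**Remark 2** At $\kappa=1$, the rate in Theorem 2 is $r$ for every $s>1$. The plug-in estimator attains this rate with no Poincaré assumption. Hence, with one observation and only the two variance bounds, smoothness beyond the Lipschitz condition does not improve the worst-case rate.

The next theorem shows that the exponent $mn+1$ is exact for all $m$ and $n$.

**Theorem 3** *Let $q$ be the smallest even integer with $q\ge s$, and let $E=L_q[0,1]$. For all $n\ge1$ and $1\le m\le\infty$,*
$$R_{m,n}\gtrsim_{s,n}\sigma+r^{s\wedge(mn+1)}.$$
*This remains true if $\mathcal P$ is reduced to its log-concave members. Consequently, if $\kappa\le r$ and $\kappa r^\nu\le\sigma+r^t$, then*
$$R_{m,n}\asymp_{s,n}\sigma+r^{s\wedge(mn+1)}.$$

The condition $\kappa r^\nu\le\sigma+r^t$ holds for all $\kappa\le r$ when $m=1$, and for all $m,n$ when $\kappa r\le\sigma$. Taking $\kappa=\sigma$, we see that the rate $\sigma+r^s$ is attainable for all $\sigma,r$ and $E$ if and only if $mn\ge s-1$.

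For two observations and unknown noise, the obstruction is already present in Hilbert space.

**Theorem 4** *If $E$ is an infinite-dimensional Hilbert space and $\kappa\le r$, then*
$$R_{1,2}\asymp_s\sigma+r^{s\wedge3}.$$

So Proposition 1 of [9] has no analogue for Poincaré noise when $s>3$, however small the Poincaré constant is.

Bound (7) also gives an asymptotic result. It suffices to substitute $\sigma^2=1/N$, $\kappa^2=K/N$ and $r^2=d/N$.

**Corollary 1** *Let $X_l=\theta+N^{-1/2}\zeta_l$ in Euclidean $\mathbb R^d$, where $\zeta_l$ are centered i.i.d. copies of $\zeta$, $\|\Sigma_\zeta\|\le1$ and $C_P(\zeta)\le K$ with $1\le K\le d$. Fix $s,m,n$ and let $N\to\infty$. If $d=o(N^{1-1/t})$ and $K=o((N/d)^\nu)$, then, uniformly in $\theta$ and in $\|f\|_{C^s}\le1$,*
$$\big\|\sqrt N(\hat f-f(\theta))-\langle\bar\zeta,f'(\theta)\rangle\big\|_{L_2}\to0,\qquad nN\,\mathbb E(\hat f-f(\theta))^2-\langle\Sigma_\zeta f'(\theta),f'(\theta)\rangle\to0.$$

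The corresponding bound of [9] requires $K=o((N/d)^\rho)$ and a known distribution. For log-concave $\zeta$, the Poincaré constant is bounded, by the recent proof of the Kannan–Lovász–Simonovits conjecture [2], so only the condition on $d$ matters.

**Remark 3** Two questions are left open. We do not know whether the middle term of (8) is optimal when $m,n\ge2$ and this term dominates. Also, in Hilbert space we prove the lower bound $r^{mn+1}$ only for $n=1$ and for $(m,n)=(1,2)$.

## 3 Proofs

We use the following standard properties of Poincaré constants (see [10] and Section 2.2 of [9]).

- For a Gaussian vector, $C_P=\|\Sigma\|$.
- For the uniform distribution on an interval of length $\ell$, $C_P=\ell^2/\pi^2$.
- The constant of a Euclidean vector with independent components is the largest of their constants.
- An $L$-Lipschitz $C^1$ map increases $C_P$ by a factor of at most $L^2$.
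- A change of measure with density between $1/2$ and $2$ increases $C_P$ by a factor of at most $4$.

We begin with two lemmas for the upper bound.

**Lemma 1** *For noise in $\mathcal P$ and real $p\ge2$, $\ \mathbb E\|\xi\|^p\lesssim_pr^2b^{p-2}$.*

*Proof* Choose $u_i\in E^*$ with $\|u_i\|\le1$ and $\|x\|=\sup_i|\langle x,u_i\rangle|$ for all $x$. The seminorms
$$N_K(x):=\Big(\sum_{i\le K}\langle x,u_i\rangle^{2K}\Big)^{1/(2K)}$$
satisfy $N_K(x)\le2\|x\|$ and $N_K(x)\to\|x\|$. For an integer $j\ge2$, the function $N_K^j$ is $C^1$, with derivative of norm at most $2jN_K^{j-1}$. The Poincaré inequality and Fatou's lemma give
$$\mathbb E\|\xi\|^{2j}\lesssim_j(\mathbb E\|\xi\|^j)^2+\kappa^2\,\mathbb E\|\xi\|^{2j-2}.$$
If the claim holds for $2\le p\le2j-2$, the right side is $\lesssim_jr^2b^{2j-2}$. Hölder's inequality then gives the claim for $2\le p\le2j$. The induction starts from $p=2$. □

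**Lemma 2** *The weights are bounded in terms of $s$ and $n$, and have the following properties.*

1. *$c_\alpha=0$ if some $\alpha_l>m$.*
2. *$c_\alpha=0$ if $|\alpha|\le\nu$ and some $\alpha_l\ge2$.*
3. *$U_0=1$, $U_1=(x_1+\dots+x_n)/n$, and for $j\le k$ and $h\in E$,*
$$U_j(x_1+h,\dots,x_n+h)=\sum_{i=0}^j\frac{h^i}{i!}\,U_{j-i}(x_1,\dots,x_n).\tag{10}$$

*Proof* The weights are well defined because $k\le mn$. For given $s,n$, only finitely many arrays of weights occur, so they are bounded. Statement 1 follows from (2) if $m<s-1$, and is vacuous if $m\ge s-1$, since then $k\le m$. Statement 2 is vacuous for $\nu=1$. Otherwise, the weights with $|\alpha|\le n$ are given by (2) with $m=1$, and the statement follows.

For statement 3, note that $c_0=1$, $c_{e_l}=1/n$ and
$$\sum_{l=1}^nc_{\alpha+e_l}=c_\alpha,\qquad|\alpha|<k.\tag{11}$$
For the weights (2), this holds because $\sum_l(m-\alpha_l)=mn-|\alpha|$. For the weights (3), it is the definition. Differentiating (1) gives
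$$A_j'(x)[h]=hA_{j-1}(x).\tag{12}$$
By (11) and (12),
$$\frac d{d\tau}U_j(x_1+\tau h,\dots,x_n+\tau h)=h\,U_{j-1}(x_1+\tau h,\dots,x_n+\tau h).$$
Taylor's formula for this polynomial in $\tau$ yields (10). □

We can now prove Theorem 1.

*Proof* The assertion about moments follows from statement 1 of Lemma 2. Let $\|f\|_{C^s}\le1$. Constants in this proof depend only on $s$ and $n$.

Setting $x=\xi$ in (1) and taking expectations shows that $\mathbb EA_j(\xi)=0$ for $j\ge1$. By induction in (1), using the inequalities of Hölder and Young,
$$\|A_j(x)\|\lesssim\|x\|^j+\mathbb E\|\xi\|^j,\qquad 1\le j\le k.\tag{13}$$
Lemma 1 therefore gives
$$\big(\mathbb E\|A_j(\xi)\|^2\big)^{1/2}\lesssim rb^{j-1},\qquad1\le j\le k.\tag{14}$$

Put $V_j:=U_j(\xi_1-\bar\xi,\dots,\xi_n-\bar\xi)$, so that $\hat f=\sum_{j\le k}f^{(j)}(\theta+\bar\xi)[V_j]$. The derivative $f^{(k)}$ is $(t-k)$-Hölder with constant $1$. This is the definition if $t=s$, and follows from the bound on $f^{(k+1)}$ if $t<s$. Hence
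$$f^{(j)}(\theta+\bar\xi)[V_j]=\sum_{i=0}^{k-j}f^{(j+i)}(\theta)\Big[\frac{\bar\xi^{\,i}}{i!}V_j\Big]+\varepsilon_j,\qquad|\varepsilon_j|\le\|\bar\xi\|^{t-j}\|V_j\|.$$
Sum over $j$, collect derivatives of the same order, and apply (10) with $h=\bar\xi$. This gives
$$\hat f=f(\theta)+\langle\bar\xi,f'(\theta)\rangle+\sum_{2\le|\alpha|\le k}c_\alpha T_\alpha+\sum_{j=0}^k\varepsilon_j,\qquad T_\alpha:=f^{(|\alpha|)}(\theta)\Big[\prod_lA_{\alpha_l}(\xi_l)\Big].$$

Let $\lambda:=(\mathbb E\|\xi\|^{2t})^{1/(2t)}$. By (13), $\|V_j\|\lesssim(\max_l\|\xi_l\|+\lambda)^j$. Together with Lemma 1, this yields
$$\|\varepsilon_j\|_{L_2}\lesssim\lambda^t\lesssim rb^{t-1}.$$

It remains to bound $T_\alpha$ when $c_\alpha\ne0$. Suppose first that all $\alpha_l\le1$, and choose $l$ with $\alpha_l=1$. Conditionally on the other noise variables, $T_\alpha$ is a linear functional of $\xi_l$. Thus $\|T_\alpha\|_{L_2}\le\sigma r^{|\alpha|-1}\le\sigma r$.

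Suppose next that $\alpha_l\ge2$ for some $l$. Then $|\alpha|\ge\nu+1$ by Lemma 2. Conditionally on the other noise variables, $T_\alpha$ is a centered function of $\xi_l$. By (12), its derivative has norm at most
$$\|A_{\alpha_l-1}(\xi_l)\|\prod_{i\ne l}\|A_{\alpha_i}(\xi_i)\|.$$
The Poincaré inequality, independence and (14) give
$$\|T_\alpha\|_{L_2}\lesssim\kappa rb^{|\alpha|-2}\le\kappa rb^{\nu-1}.$$
This proves (7). Bound (8) follows because $\|\langle\bar\xi,f'(\theta)\rangle\|_{L_2}\le\sigma$. □

We turn to the lower bounds. In each construction, $\sigma,\kappa,r$ are fixed first, and an auxiliary dimension $d$ is then taken sufficiently large. Euclidean norms are denoted by $|\cdot|$, and Euclidean spaces are viewed as subspaces of the Hilbert space under consideration.

**Lemma 3** *If $E=L_q[0,1]$ with $2\le q<\infty$, then $R_{\infty,n}\gtrsim_{s,n,q}\sigma+r^s$. Gaussian noise suffices for this bound.*

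*Proof* Divide $[0,1]$ into intervals $I_1,\dots,I_d$ of equal length, and define
$$Jx:=\sum_{i=1}^dx_i\mathbf 1_{I_i},\qquad \Pi y:=\Big(\sqrt d\int_{I_i}y\Big)_{i\le d}.$$
Then $\|Jx\|_q\le d^{-1/q}|x|$, $|\Pi y|\le\|y\|_q$ and $\Pi Jx=x/\sqrt d$. For $\xi=\tau JZ$ with $Z\sim N(0,I_d)$, we have $C_P(\xi)\le\tau^2d^{-2/q}$ and $\mathbb E\|\xi\|^2\lesssim_q\tau^2$.

Restrict $\theta$ to $J\mathbb R^d$ and use functionals $f\circ\Pi$. The statistic $\Pi\bar X\sim N(\Pi\theta,\tau^2I_d/(nd))$ is sufficient, so (5) applies. The choice $d=1$, $\tau=\sigma$ gives the term $\sigma$. The choice $\tau=c_qr$, with $c_q$ small and $d$ large, gives $r^s$. Both noise distributions belong to $\mathcal P$. □

The case $q=2$ covers Hilbert space. The next lemma is the usual method of two fuzzy hypotheses.

**Lemma 4** *Consider two priors on $(\theta,Q)\in E\times\mathcal Q$ under which the marginal distributions of the sample are within total variation distance $3/4$. Suppose that $f(\theta)\le a$ under the first prior and $f(\theta)\ge a+\Delta$ under the second, each with probability at least $15/16$. Then every estimator of $f(\theta)$ has maximal $L_2$-risk at least $\Delta/8$ over $E\times\mathcal Q$.*

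*Proof* Comparing an estimator $T$ with $a+\Delta/2$ gives a test whose two error probabilities sum to at least $1/4$. Under one of the priors, therefore, $|T-f(\theta)|\ge\Delta/2$ with probability at least $1/8-1/16=1/16$. □

We apply this lemma to localized polynomials. Let $E$ be a Hilbert space, with $q=2$, or $L_q[0,1]$ with $q$ even. Let $P$ be a homogeneous polynomial generated by a $p$-linear form of norm at most $1$. Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Since $\|x\|^q$ is itself a continuous polynomial, the functional $f_P(x):=c_0\chi(\|x\|^q)P(x)$ satisfies
$$\|f_P\|_{C^s}\le1,\qquad f_P(x)=c_0P(x)\ \text{ for }\|x\|\le1,\tag{15}$$
for some $c_0=c_0(s,p,q)>0$.

We also need a bound on Poincaré constants of mixtures.

**Lemma 5** *Let $\eta,Z$ be independent Euclidean random vectors. Let $\Psi(u,z)$ be a $C^1$ map into a Euclidean space, with $\|\partial_u\Psi(u,z)\|\le L_1(z)$ and $\|\partial_z\Psi(u,z)\|\le L_2$ for $u$ in the support of $\eta$. Suppose this support is an interval or the whole space. Then*
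$$C_P(\Psi(\eta,Z))\le C_P(\eta)\,\mathbb EL_1(Z)^2+C_P(Z)L_2^2.$$

*Proof* By truncation, it suffices to consider compactly supported $C^1$ functions $g$. Put $Y=\Psi(\eta,Z)$ and $h(u)=\mathbb Eg(\Psi(u,Z))$. Then
$$\operatorname{Var}g(Y)=\mathbb E\operatorname{Var}(g(Y)\mid\eta)+\operatorname{Var}h(\eta).$$
The first term is at most $C_P(Z)L_2^2\,\mathbb E|g'(Y)|^2$. For the second, apply the Poincaré inequality for $\eta$ and the Cauchy–Schwarz bound $|h'(u)|^2\le\mathbb EL_1(Z)^2\ \mathbb E|g'(\Psi(u,Z))|^2$. □

Finally, fix an odd, $1$-Lipschitz, $C^1$ map $\psi:\mathbb R^d\to\mathbb R^d$ with $|\psi|\le3$ and $\psi(z)=z$ for $|z|\le2$. A smooth radial truncation has these properties.

We now prove Theorem 2.

*Proof* For $n=1$, bound (7) gives $R_{m,1}\lesssim_s\sigma+r\kappa+r\kappa^{t-1}+r^t$. Since $t-1\ge(s-1)\wedge1$ and $\kappa\le1$, this implies (9).

For the converse, Lemma 3 supplies $\sigma+r^s$. Steps 1 and 2 give the middle term for known noise, and hence for every $m$. Step 3 gives the last term. Below, $Z,Z',Z_1,Z_2,\dots$ are independent $N(0,I_d/d)$ vectors.

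*Step 1: $\kappa\le r$.* If $s<2$, then $r\kappa^{s-1}\le r^s$ and there is nothing to prove. Let $s\ge2$. It is familiar that a Gaussian signal can be confused with an unknown noise level (see, e.g., [14]). We reproduce this effect within a single known distribution.

Let $\xi=\eta Z$, where $\eta$ is uniform on $[r-\kappa,r]$ and independent of $Z$. By Lemma 5,
$$\mathbb E|\xi|^2\le r^2,\qquad\|\Sigma_\xi\|\le r^2/d,\qquad C_P(\xi)\le\kappa^2/\pi^2+r^2/d .$$
So the noise belongs to $\mathcal P$ for large $d$. Compare the priors $\theta=0$ and $\theta=\tau Z'$, where $\tau^2=\kappa r/2$. The observation is distributed as $\sqrt{\eta^2}\,Z$ and $\sqrt{\eta^2+\tau^2}\,Z$, respectively.

The density of $\eta^2$ is at least $1/(2\kappa r)$ on an interval of length at least $\kappa r$. Hence the distributions of $\eta^2$ and $\eta^2+\tau^2$ overlap in mass at least $1/4$, and the two distributions of $X$ are within total variation distance $3/4$. Under the second prior, $\tau^2/2\le|\theta|^2\le1$ with probability tending to $1$. Lemma 4 and (15), with $P(x)=|x|^2$, give the lower bound $c_s\kappa r$.

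*Step 2: $\kappa>r$.* Let $\beta=r^2/\kappa^2$ and $\xi=\eta Z$ with $\eta=\kappa BV$. Here $B$ is Bernoulli with mean $\beta$, $V$ is uniform on $[0,1]$, and $B,V,Z$ are independent. For a $C^1$ function $h$,
$$\operatorname{Var}h(\eta)\le\beta\int_0^1(h(\kappa v)-h(0))^2dv\le\frac{\beta\kappa^2}2\int_0^1h'(\kappa v)^2dv\le\frac{\kappa^2}2\,\mathbb Eh'(\eta)^2.$$
Lemma 5 gives $C_P(\xi)\le\kappa^2/2+\kappa^2/d$. Also $\mathbb E|\xi|^2\le r^2$ and $\|\Sigma_\xi\|\le r^2/d$, so the noise belongs to $\mathcal P$ for large $d$.

The squared risk of any estimator is at least $\beta$ times its squared risk under the noise $\kappa VZ$. If $s\ge2$, Step 1 with $r$ replaced by $\kappa$ bounds the latter minimax squared risk from below by $c_s\kappa^4$.

If $s<2$, condition further on $V\ge1/2$. The noise then has the distribution of
$$\tfrac12\kappa Z+\kappa\sqrt{V^2-1/4}\,Z'.$$
Averaging an estimator over the second summand does not increase its risk, so (5) gives the bound $c_s\kappa^{2s}$. In both cases,
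$$R_{\infty,1}\gtrsim_s\sqrt\beta\,\kappa^{s\wedge2}=r\kappa^{(s-1)\wedge1}.$$

*Step 3: $m+1<s$.* Put $Y_i=\psi(Z_i)$ and
$$W_\pm:=(Y_1,\dots,Y_m,\ \pm Y_1\otimes\dots\otimes Y_m)\in(\mathbb R^d)^m\oplus(\mathbb R^d)^{\otimes m},$$
with the Euclidean norm on every block. These vectors are centered, $|W_\pm|\le C_m$, and $C_P(W_\pm)\lesssim_m1/d$.

Their moments agree up to order $m$. Indeed, consider a coordinate monomial of degree at most $m$. If it has an even number of factors from the last block, it does not depend on the sign. If that number is odd, some block $i\le m$ contributes no factor, and the symmetry $Y_i\mapsto-Y_i$ shows that the expectation is zero.

Let $\tau=r/C_m$. For large $d$, the distributions of $\tau W_+$ and $\tau W_-$ form an admissible set $\mathcal Q$. Under the first prior, let $\theta$ be distributed as $\tau W_-$ and the noise as $\tau W_+$. Under the second, exchange their roles. The distribution of $X$ is the same in both cases. However, for
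$$P(x_1,\dots,x_m,y):=\langle x_1\otimes\dots\otimes x_m,y\rangle$$
we have $P(W_\pm)=\pm\prod_i|Y_i|^2\to\pm1$ in probability. Lemma 4 and (15) give $R_{m,1}\gtrsim_sr^{m+1}$. □

The proof of Theorem 3 uses moment matching, as in [11]. It extends the fact, exploited in [13], that $n$ Bernoulli trials reveal only $n$ moments of a mixing distribution. We replace the Bernoulli family by densities that are polynomials of degree $m$ in their mean and have $m$ fixed central moments.

*Proof* By Lemma 3, we may assume that $p:=mn+1<s$. Let $Z$ be a standard normal variable, with density $\varphi$. The functionals $h\mapsto\int x^ih(x)\,dx$, $0\le i\le m$, are linearly independent on $C_c^\infty(-1,1)$. Hence there are $h_1,\dots,h_m\in C_c^\infty(-1,1)$ such that
$$\int x^ih_j(x)\,dx=\binom ij\,\mathbb EZ^{i-j},\qquad0\le i\le m,$$
where the right side is zero for $i<j$. Set
$$\varphi_u:=\varphi+\sum_{j=1}^mu^jh_j .$$
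Then $\int x^i\varphi_u(x)\,dx=\mathbb E(Z+u)^i$ for $0\le i\le m$.

As $u\to0$, the ratio $\varphi_u/\varphi$ tends to $1$ uniformly, and its first two derivatives tend to $0$ uniformly. So there is $u_0=u_0(m)\in(0,1]$ such that, for $0\le u\le u_0$, the function $\varphi_u$ is a log-concave density and $\varphi/2\le\varphi_u\le2\varphi$.

Let $\zeta(u)$ have density $\varphi_u(\cdot+u)$. Its first $m$ moments are those of $Z$. Moreover, $C_P(\zeta(u))\le4$ and $\mathbb E|\zeta(u)|^q\lesssim_q1$. For $\mathbf u\in[0,u_0]^d$, take
$$\theta=\tau J\mathbf u,\qquad\xi=\tau J\big(\zeta_1(u_1),\dots,\zeta_d(u_d)\big),$$
with independent coordinates and $J$ as in Lemma 3. Then $C_P(\xi)\le4\tau^2d^{-2/q}$ and $\mathbb E\|\xi\|^2\lesssim_q\tau^2$. For $\tau=c_qr$ with small $c_q$, and for large $d$, all these noise distributions belong to $\mathcal P$, and $\|\theta\|\le1$. They are log-concave and, by independence, share the moments $\mu_1,\dots,\mu_m$.

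Let $\lambda_+$ and $\lambda_-$ be the probability measures that put mass $2^{1-p}\binom pj$ at $ju_0/p$, where $0\le j\le p$ and $p-j$ is even or odd, respectively. Integration against $\lambda_+-\lambda_-$ is a multiple of a $p$-th finite difference. It therefore annihilates polynomials of degree less than $p$, while
$$\int u^p\,d(\lambda_+-\lambda_-)=2^{1-p}p!\,(u_0/p)^p=:\delta>0.$$

Draw $\mathbf u$ from $\lambda_\pm^{\otimes d}$. The $d$ coordinates of the sample are then independent. Given $u_i$, the $n$ observations of coordinate $i$, divided by $\tau$, have joint density $\prod_{l=1}^n\varphi_{u_i}(x_l)$. This is a polynomial in $u_i$ of degree at most $mn=p-1$. Consequently, the two priors produce exactly the same distribution of the sample.

Since $p\le q$, Hölder's inequality shows that $P(x):=\int_0^1x^p$ is generated by a form of norm at most $1$. We have $P(\theta)=\tau^pd^{-1}\sum_iu_i^p$. As $d\to\infty$, this converges in probability under each prior, and the two limits differ by $\delta\tau^p$. Lemma 4 and (15) give $R_{m,n}\gtrsim_sr^p$. The last assertion of the theorem follows from (8). □

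It remains to prove Theorem 4.

*Proof* In view of (8) and Lemma 3, we only need to show that $R_{1,2}\gtrsim_sr^3$. We construct two priors, indexed by a sign $\epsilon$. The sign determines the value of a cubic polynomial. In the distribution of two observations, however, it essentially only multiplies a symmetric random vector.

*Construction.* Let $D=2^d$. Let $\gamma$ be the standard Clifford map from $\mathbb R^d$ to symmetric $D\times D$ matrices, defined by linearity and
$$\gamma(e_i)=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-i)}.$$
It satisfies $\gamma(z)^2=|z|^2I$. Hence $\|\gamma(z)\|=|z|$ and $\operatorname{tr}(\gamma(z)\gamma(z'))=D\langle z,z'\rangle$. On $\mathbb R^d\oplus\mathbb R^D\oplus\mathbb R^D$, the polynomial
$$P(z,x,y):=\langle x,\gamma(z)y\rangle$$
is generated by a trilinear form of norm at most $1$.

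Let $w,\eta_1,\eta_2$ be independent $N(0,I_d/d)$ vectors, and put $z_l=w+\eta_l$. For $\epsilon=\pm1$, define the block matrices
$$F(z)=(I,\ \gamma(z),\ I),\qquad\tilde F(z)=(I,\ I,\ \gamma(z)),\qquad\Lambda=\frac\epsilon3\operatorname{diag}\Big(\gamma(\psi(w)),-\frac I3,-\frac I3\Big).$$
Note that $\|\Lambda\|\le1$ and
$$F(z)\Lambda\tilde F(z')^\top=\frac\epsilon3\,\gamma\Big(\psi(w)-\frac{z+z'}3\Big).\tag{16}$$
Given $(w,\eta_1,\eta_2)$, let $(G_l,\tilde G_l)$, $l=0,1,2$, be independent centered Gaussian vectors in $\mathbb R^{3D}\oplus\mathbb R^{3D}$ with covariance
$$\frac1D\begin{pmatrix}I&\Lambda\\\Lambda&I\end{pmatrix}.$$
For $l=1,2$, set
$$Y_l=(z_l,x_l,y_l),\qquad x_l=F(\psi(z_l))(G_0+G_l),\qquad y_l=\tilde F(\psi(z_l))(\tilde G_0-\tilde G_l).$$
Conditionally on $\omega:=(w,G_0,\tilde G_0)$, the vectors $Y_1,Y_2$ are i.i.d. with mean
$$\vartheta=\big(w,\ F(\bar z)G_0,\ \tilde F(\bar z)\tilde G_0\big),\qquad\bar z:=\mathbb E[\psi(z_1)\mid w].$$

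*Admissibility.* The event $\Omega=\{|w|\vee|G_0|\vee|\tilde G_0|\le2\}$ has probability tending to $1$. For $\omega\in\Omega$, we have $\mathbb E[|Y_1|^2\mid\omega]\le C^2$ with a numerical constant $C$.

Apply Lemma 5 conditionally on $\omega\in\Omega$, with the variables $\eta_1$ and $(G_1,\tilde G_1)$. Their Poincaré constants are at most $1/d$ and $2/D$, and we can take $L_1\lesssim1+|G_1|+|\tilde G_1|$ and $L_2\lesssim1$. So the conditional Poincaré constant of $Y_1$ is $O(1/d)$, uniformly on $\Omega$.

Put $\tau=r/C$, $X_l=\tau Y_l$ and $\theta=\tau\vartheta$, and draw $\omega$ conditionally on $\Omega$. For large $d$, this defines, for each $\epsilon$, a prior on pairs $(\theta,Q)$ with $|\theta|\le1$ and $Q\in\mathcal P$. Conditioning on $\Omega$ changes all probabilities by $o(1)$, so we may ignore it in the remaining computations.

*Closeness of the sample distributions.* Given $(w,z_1,z_2)$, the vector $(x_1,x_2,y_1,y_2)$ is centered Gaussian. The covariances among the $x_l$, and among the $y_l$, depend only on $z_1,z_2$. By (16), the cross-covariances are
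$$\mathbb E[x_ly_j^\top\mid w,z_1,z_2]=\mathbf 1_{\{l\ne j\}}\frac{\gamma(\epsilon v)}{3D},\qquad v:=\psi(w)-\frac{\psi(z_1)+\psi(z_2)}3 .$$
Thus the sample is obtained from $(z_1,z_2,\epsilon v)$ by a Markov kernel that does not depend on $\epsilon$.

With probability tending to $1$, the vectors $w,z_1,z_2$ have norm at most $2$, and then $v=(w-\eta_1-\eta_2)/3$. The vector $w-\eta_1-\eta_2$ is centered Gaussian and uncorrelated with $z_1$ and $z_2$. It is therefore symmetric and independent of $(z_1,z_2)$. Hence the total variation distance between the two sample distributions tends to $0$.

*Separation.* By (16),
$$\mathbb E[P(\vartheta)\mid w]=\frac\epsilon3\Big\langle w,\ \psi(w)-\frac23\bar z\Big\rangle .$$
Since $|w|\to1$ in probability and $\mathbb E|\bar z-w|\le\mathbb E|\psi(z_1)-z_1|\to0$, this conditional mean tends to $\epsilon/9$ in probability.

Given $w$, the variable $P(\vartheta)$ is a quadratic form of operator norm $O(|w|)$ in a Gaussian vector of dimension $6D$ with covariance at most $2I/D$. Its conditional variance is therefore $O(|w|^2/D)$. It follows that $P(\theta)\to\epsilon\tau^3/9$ in probability. Lemma 4 and (15) give $R_{1,2}\gtrsim_sr^3$. □
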